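# Exact Approximation Thresholds for Whole-Token Allocation in Video RAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Token allocation for video retrieval-augmented generation (RAG) divides a budget among frames and subtitles, rewarding relevance and penalizing cosine similarity. Barik, Lai and Yan proved the whole-token problem NP-hard and proposed rounding down a continuous solution. We determine how well it can be approximated in polynomial time. Suppose that an item's penalty against itself removes at most a fixed fraction $\kappa\in(0,1)$ of the reward for its first token. Unless P = NP, the best ratio is exactly $(1-\kappa)^2$. For nonnegative similarities, the threshold is the same up to $\kappa=1/2$ and becomes $(1-\kappa)/(4\kappa)$ beyond it. One deterministic algorithm attains both thresholds. If similarities within each modality are at least a fixed $s_0\in(0,1)$, ratio $1-\varepsilon$ is attainable in time $N^{O(1/\varepsilon)}$ on inputs of size $N$, and the order of this exponent is optimal under Gap-ETH. Rounding down, in contrast, has worst-case ratio zero. The hardness results use embeddings of unbounded dimension.

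## 1. Introduction

A vision-language model can read only a small part of a long video. Barik, Lai and Yan [1] choose this part by optimization. Each item earns its relevance times a concave function of its token count, and similar items pay a quadratic penalty. Their iterative water-filling algorithm approaches the continuous optimum at rate $O(1/\ell)$ in the number of iterations.

The model, however, reads whole tokens. For that problem, [1] proves NP-hardness by a reduction whose gap is inverse polynomial, and its algorithm rounds every count down with no guarantee on the objective. This leaves open every possibility from an approximation scheme to no constant ratio at all.

We show that the answer depends on the penalty that an item pays against itself. A continuous solution avoids this penalty by spreading fractions of tokens over many items. A whole-token solution may offset it by choosing items whose embeddings cancel, but finding such items is NP-hard. The best efficient strategy is therefore to pay the penalty in advance.

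**Paying for whole tokens.** We subtract a first-token charge from each relevance and solve a convex program. A rounding that respects the budget then loses no more than the charge (Section 3).

**Showing that the charge is necessary.** We construct instances that hide a cancelling set of frames. They match the algorithm's guarantee for every size of the charge and every level of redundancy (Section 4).

**Exploiting clustered embeddings.** If all similarities are bounded away from zero, the charge is negligible unless the optimum uses few items. This gives an approximation scheme.

| Similarities within a modality | Best polynomial-time ratio | Lower bound assumes |
|---|---|---|
| Arbitrary | $(1-\kappa)^2$ | P ≠ NP |
| Nonnegative, $\kappa\le 1/2$ | $(1-\kappa)^2$ | P ≠ NP |
| Nonnegative, $\kappa\ge 1/2$ | $(1-\kappa)/(4\kappa)$ | P ≠ NP |
| At least a fixed $s_0\in(0,1)$ | $1-\varepsilon$, in time $N^{\Theta(1/\varepsilon)}$ | Gap-ETH |

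*Table 1. Approximability of whole-token allocation. The first three rows fix $\kappa\in(0,1)$.*

Our contributions are:

- Matching algorithms and lower bounds for every row of Table 1.
- The optimal additive error, as a function of the budget and the first-token penalty.
- The exact integrality gap of the relaxation in [1], and an instance on which its algorithm selects nothing.

## 2. Related Work

**Relevance and redundancy in retrieval.** Trading relevance against similarity goes back at least to maximal marginal relevance [3]. Lu and Sidiropoulos [12] study a binary quadratic formulation and prove local convergence for a nonconvex relaxation. Huang, Huang and Zhu [10] allocate video tokens greedily for a different objective, which they assume to be monotone submodular. The objective of [1] need not be monotone or nonnegative. We know of no earlier approximation threshold for it.

**Convex relaxation and rounding.** Skutella [16] corrects the diagonal of a quadratic objective to obtain convex relaxations for scheduling, and our charge is in that spirit. Cevallos, Eisenbrand and Zenklusen [4] give an approximation scheme for max-sum diversification with distances of negative type. Our scheme shares their division into small solutions, which are enumerated, and large ones, which are rounded. We round by the pivotal method of Deville and Tillé [7]. The variance inequality that we need is due to Chauvet and Ruiz-Gazen [6], and we include a short proof.

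**Tight hardness of approximation.** Our main reduction follows Feige's template for maximum coverage [9]. Barman, Fawzi and Fermé [2] extend that template to nondecreasing concave coverage, and Paccagnan and Gairing [14] extend it to congestion costs. These are the closest lower bounds that we know. We replace their partition systems with a variance gadget that has one real parameter. The gadget realizes every level of redundancy, and the parameter controls whether negative similarities occur. Our running-time bound uses the standard technique of grouping clauses, as in [5].

## 3. Method

### 3.1 Problem Formulation

There are $n$ items and an integer budget $B$. Item $i$ has relevance $r_i>0$ and receives $b_i\in\{0,\dots,b_i^{\max}\}$ tokens, where $b_i^{\max}\ge1$. Its value function $v_i$ satisfies $v_i(0)=0$, and its increments $\Delta_{ik}=v_i(k)-v_i(k-1)$ are positive and nonincreasing in $k$. Writing $z_i=v_i(b_i)$, the problem is

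$$
\mathrm{OPT}=\max_{\sum_i b_i\le B} J(\mathbf z),\qquad
J(\mathbf z)=\underbrace{\mathbf r^\top\mathbf z}_{R(\mathbf z)}-\underbrace{\eta\,\mathbf z^\top\mathbf S\mathbf z}_{P(\mathbf z)}. \tag{1}
$$

Here $\eta\ge0$, and $\mathbf S=(s_{ij})$ is positive semidefinite. All data are rational. The input lists $\mathbf S$ and the tables of the $v_i$, and $N$ denotes its size.

In [1], $v_i(b)=b/(b+\tau_i)$, with one value of $\tau_i$ per modality. The matrix $\mathbf S$ has one block of cosine similarities for frames and one for subtitles. Subtitle relevances and similarities are scaled by $\beta>0$.

Let $\delta_i=v_i(1)$. The first token of an isolated item earns $r_i\delta_i$ and pays $\eta s_{ii}\delta_i^2$. We define

$$
\kappa=\max_i\frac{\eta s_{ii}\delta_i}{r_i},\qquad q=\max_i\eta s_{ii}\delta_i^2 .
$$

The guarantees below also hold with $\kappa$ replaced by any upper bound smaller than one.

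### 3.2 Constructing the Charged Objective

We make two changes to the relaxation of [1]. First, we interpolate each value function linearly between whole token counts. This gives the feasible set

$$
\widehat{\mathcal Z}=\Big\{\mathbf z:\ z_i=\sum_k\Delta_{ik}y_{ik},\quad 0\le y_{ik}\le1,\quad\sum_{i,k}y_{ik}\le B\Big\}.
$$

It is convex and contains the value vector of every feasible allocation, including $\mathbf 0$.

Second, we subtract from the objective the linear *charge*

$$
H(\mathbf z)=\eta\sum_i s_{ii}\delta_i z_i .
$$

Note that $H(\mathbf z)\le\kappa R(\mathbf z)$ for all $\mathbf z\ge0$.

### 3.3 Allocating Whole Tokens

> **Algorithm 1: Charged allocation**
>
> 1. Maximize $J(\mathbf z)-H(\mathbf z)$ over $\widehat{\mathcal Z}$.
> 2. Write $z_i=v_i(m_i)+p_i\Delta_{i,m_i+1}$, with $m_i$ an integer and $0\le p_i<1$.
> 3. Round $\mathbf p$ to $\mathbf x\in\{0,1\}^n$ by derandomized pivotal sampling (Lemma 1).
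> 4. Return $b_i=m_i+x_i$.

Step 1 is a convex quadratic program, so it can be solved exactly in polynomial time [11]. Let ALG be the objective value of the output.

**Proposition 1.** *Algorithm 1 is deterministic, runs in polynomial time, and respects the budget. For the value vector $\mathbf z$ of any feasible allocation,*

$$
\mathrm{ALG}\ \ge\ \max_{0\le t\le1}\Big\{t\big(R(\mathbf z)-H(\mathbf z)\big)-t^2P(\mathbf z)\Big\}. \tag{2}
$$

*Consequently:*

- *(a) $\mathrm{ALG}\ge \mathrm{OPT}-qB$.*
- *(b) If $\kappa<1$, then $\mathrm{ALG}\ge(1-\kappa)^2\,\mathrm{OPT}$.*
- *(c) If $1/2\le\kappa<1$ and all $s_{ij}\ge0$, then $\mathrm{ALG}\ge\frac{1-\kappa}{4\kappa}\,\mathrm{OPT}$.*

The settings of [1] are $\eta=2.67\times10^{-5}$, $\beta=0.5$, $\tau_{\rm frame}=38$ and $\tau_{\rm text}=13.6$, which give $q<6.3\times10^{-8}$. With $10^4$ tokens, no algorithm can then exceed ALG by more than $6.3\times10^{-4}$ on any video.

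### 3.4 Extending to Clustered Embeddings

Learned embeddings often occupy a narrow cone (see the discussion in [12]). In that case, the constant-factor loss can be avoided.

**Proposition 2.** *Suppose that $\mathbf S$ consists of at most two modality blocks, as in [1], and that items of one modality share a value function. If all cosine similarities within each modality are at least $s_0>0$, then for every $\varepsilon\in(0,1)$ an allocation of value at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $N^{O(1/(s_0\varepsilon))}$. No bound on $\kappa$ is needed.*

## 4. Worst-Case Evaluation

The hard instances contain only frames, so $s_{ii}=1$. All frames share one value function $v$, and $\delta=v(1)$. This function is arbitrary but fixed. In particular, it may be $b/(b+\tau)$ for any rational $\tau>0$.

### 4.1 Main Results

**The guarantee of Algorithm 1 is optimal at every level of redundancy.** For an allocation with $H=\kappa R$ and $P=uR$, the right side of (2) equals $\psi(\kappa,u)R$, where

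$$
\psi(\kappa,u)=\max_{0\le t\le1}\{(1-\kappa)t-ut^2\}=
\begin{cases}1-\kappa-u,&2u\le1-\kappa,\\[2pt] \dfrac{(1-\kappa)^2}{4u},&2u\ge1-\kappa.\end{cases}
$$

**Proposition 3.** *Fix rational $\kappa,u\in(0,1)$, a number $\varepsilon>0$, and any common token limit $b^{\max}\ge1$. On instances with $r_i=1$ and $\eta=\kappa/\delta$, it is NP-hard to distinguish these cases:*

- *Yes: some allocation has $R=\delta B$, $H=\kappa R$ and $P=uR$, so that $\mathrm{OPT}\ge(1-u)\delta B$.*
- *No: $\mathrm{OPT}\le(\psi(\kappa,u)+\varepsilon)\,\delta B$.*

*All similarities can be taken to be at least $-\varepsilon$, and nonnegative when $u\ge\kappa$.*

**Corollary 4.** *Fix rational $\kappa\in(0,1)$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm achieves any of the following:*

- *(a) additive error $(1-\varepsilon)qB$ on all instances with nonnegative similarities;*
- *(b) ratio $(1-\kappa)^2+\varepsilon$, even for nonnegative similarities when $\kappa\le1/2$;*
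- *(c) ratio $\frac{1-\kappa}{4\kappa}+\varepsilon$ for nonnegative similarities when $\kappa\ge1/2$.*

*Proof.* Apply Proposition 3 with a sufficiently small error. For (a), take $u=\kappa=1/3$. Then $1-u-\psi=\kappa$ and $\kappa\delta B=qB$. For (b), take $u=1/2$, and for (c), take $u=\kappa$. In these two cases, $\psi/(1-u)$ is the stated threshold. ∎

The instances in the NP-hardness proof of [1] have $\kappa=1/2$ and nonnegative similarities. The exact threshold for that class is thus $1/4$. With signed similarities, the bound $(1-\kappa)^2$ persists when the hidden allocation gives every selected frame any fixed number of tokens (Appendix A.3).

**The running time of the scheme has the right exponent.** We use the Gap Exponential Time Hypothesis (Gap-ETH) [8, 13], stated in Appendix A.4.

**Proposition 5.** *Fix rational $s_0\in(0,1)$. Under Gap-ETH, no algorithm achieves ratio $1-\varepsilon$ for every $\varepsilon>0$ in time $f(\varepsilon)N^{o(1/\varepsilon)}$, for any function $f$, on instances whose similarities are all at least $s_0$. This holds even with $b^{\max}=1$.*

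### 4.2 Comparison with Iterative Water-Filling

**Rounding down can lose everything, and the relaxation has a gap of its own.** Let $J^\star$ be the optimum of the continuous relaxation of [1].

**Proposition 6.** *Fix rational $\tau>0$ and $\kappa\in(0,1)$. Consider instances with $v_i(b)=b/(b+\tau)$, budget $B\ge1$ and first-token parameter at most $\kappa$.*

- *(a) On some instance with $\mathrm{OPT}>0$, the algorithm of [1] allocates no tokens, whatever its number of iterations.*
- *(b) The infimum of $\mathrm{OPT}/J^\star$ is exactly $(1-\kappa)\min\{1-\kappa,\ \tau/(1+\tau)\}$.*

When $\kappa<1/(1+\tau)$, no rounding can therefore guarantee the optimal ratio relative to $J^\star$. Interpolating the value function removes this obstacle.

## 5. Conclusion

For fixed $\kappa\in(0,1)$, charging each item for its first token and rounding by pivotal sampling gives the best polynomial-time ratio for token allocation, unless P = NP. A fixed positive lower bound on the similarities allows an approximation scheme, whose exponent has optimal order under Gap-ETH. These results concern objective (1) and make no claim about answer accuracy. The hardness results are worst-case statements with unbounded embedding dimension.

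## Appendix A. Derivations and Proofs

### A.1 Guarantee of Charged Allocation

We first bound the loss from rounding, and then compare the charged program with the optimum.

**Lemma 1 (Pivotal rounding).** *Let $\mathbf Q$ be positive semidefinite, $\mathbf c\in\mathbb R^n$ and $\mathbf p\in[0,1)^n$, all rational. In deterministic polynomial time, one can find $\mathbf x\in\{0,1\}^n$ that vanishes wherever $\mathbf p$ does and satisfies $\sum_i x_i\le\lceil\sum_i p_i\rceil$ and*

$$
\mathbf c^\top(\mathbf x-\mathbf p)-(\mathbf x-\mathbf p)^\top\mathbf Q(\mathbf x-\mathbf p)\ \ge\ -\sum_iQ_{ii}p_i. \tag{3}
$$

*Proof.* Discard the coordinates with $p_i=0$, and write $Q_{ij}=\langle a_i,a_j\rangle$. For a random vector $Y$, let $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. We construct a random $\mathbf x$ that always obeys the bound on its sum and satisfies

$$
\mathbb E\mathbf x=\mathbf p,\qquad \operatorname{Var}\sum_i x_ia_i\le\sum_i p_i\|a_i\|^2. \tag{4}
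$$

We use induction on $n$, allowing the first probability to equal one. For $n=1$, a single coin suffices.

For $n\ge2$, replace items 1 and 2 by a new first item 0 with probability $p_0$, and round the smaller instance. Independently draw $I\in\{1,2\}$, let $I'$ be the other index, and set $x_I=x_0$. The vector of the new item is $a_0=\mathbb Ea_I$. Put $W=\operatorname{Var}a_I$.

*Case $p_1+p_2\le1$.* Take $p_0=p_1+p_2$, $\Pr[I=1]=p_1/p_0$ and $x_{I'}=0$. Then

$$
x_1a_1+x_2a_2=x_0a_0+x_0(a_I-a_0).
$$

Given the rounding of the smaller instance, the last term has mean zero. It therefore adds $p_0W$ to the variance. Since $p_0\|a_0\|^2+p_0W=p_1\|a_1\|^2+p_2\|a_2\|^2$, the variance bound follows.

*Case $p_1+p_2>1$.* Take $p_0=p_1+p_2-1$, $\Pr[I=1]=(1-p_1)/(1-p_0)$ and $x_{I'}=1$. Then

$$
x_1a_1+x_2a_2=(a_1+a_2-a_0)+x_0a_0-(1-x_0)(a_I-a_0),
$$

and the last term adds $(1-p_0)W$ to the variance. The vector $a_{I'}=a_1+a_2-a_I$ has variance $W$, so

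$$
p_1\|a_1\|^2+p_2\|a_2\|^2=\mathbb E\|a_{I'}\|^2+p_0\,\mathbb E\|a_I\|^2\ge W+p_0\|a_0\|^2 .
$$

The variance bound follows again.

In both cases, $\mathbb Ex_1=p_1$ and $\mathbb Ex_2=p_2$. The sums of $\mathbf x$ and $\mathbf p$ exceed those of the smaller instance by the same integer, which preserves the bound on the sum.

*Derandomization.* By (4), inequality (3) holds in expectation. The procedure uses at most $n$ independent binary choices, whose probabilities are simple ratios of partial sums of $\mathbf p$ and integers. Each step of the recursion applies an affine map selected by one choice. The first and second moments of $\mathbf x$ can thus be computed in polynomial time, with any of the choices fixed. The method of conditional expectations gives (3). ∎

**Proof of Proposition 1.**

*Feasibility.* Let $\mathbf z^\circ$ be the solution of Step 1, with variables $y_{ik}$. The increments of $v_i$ are nonincreasing, so filling them in order reaches $z_i^\circ$ with the fewest tokens. Hence $m_i+p_i\le\sum_ky_{ik}$. Lemma 1 then gives $\sum_i(m_i+x_i)\le B$. If $m_i=b_i^{\max}$, we take $p_i=0$ and $\Delta_{i,m_i+1}=0$, so the token limits also hold.

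*Rounding loss.* Let $\mathbf D$ be diagonal with entries $D_i=\Delta_{i,m_i+1}$. The output has value vector $\mathbf z^\circ+\mathbf D(\mathbf x-\mathbf p)$. Apply Lemma 1 with $\mathbf c=\mathbf D\nabla J(\mathbf z^\circ)$ and $\mathbf Q=\eta\mathbf{DSD}$. Since $J$ is quadratic, $D_i\le\delta_i$ and $D_ip_i\le z_i^\circ$, we obtain

$$
\mathrm{ALG}\ge J(\mathbf z^\circ)-\eta\sum_i s_{ii}D_i^2p_i\ge J(\mathbf z^\circ)-H(\mathbf z^\circ)=\max_{\widehat{\mathcal Z}}\,(J-H). \tag{5}
$$

If $\mathbf z$ comes from a feasible allocation, then $t\mathbf z\in\widehat{\mathcal Z}$ for $t\in[0,1]$. This proves (2).

*Consequences.* Evaluate $R,P,H$ at an optimal allocation. Concavity gives $z_i\le\delta_ib_i$, so $H\le qB$. Taking $t=1$ proves (a).

Next suppose that $H\le\theta\kappa R+(1-\theta)P$ for some $\theta\in[0,1]$, and take $t=\theta(1-\kappa)$. Since $1-\theta+t=1-\theta\kappa$,

$$
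\mathrm{ALG}\ge t(1-\theta\kappa)R-t(1-\theta+t)P=\theta(1-\kappa)(1-\theta\kappa)\,\mathrm{OPT}.
$$

The choice $\theta=1$ is always valid and proves (b). If all $s_{ij}\ge0$, then $H\le P$, because $z_i^2\ge\delta_iz_i$ for whole tokens. Every $\theta\in[0,1]$ is then valid, and $\theta=1/(2\kappa)$ proves (c). ∎

### A.2 Approximation Scheme for Clustered Embeddings

**Proof of Proposition 2.** The modalities interact only through the budget, and each has a nonnegative optimum. After trying every split of the budget and dividing out $\beta$, it suffices to treat one modality with $s_{ii}=1$.

Let $\mathbf z$ be optimal, with $k$ nonzero entries and $Z=\sum_i z_i\ge k\delta$. Then

$$
P\ge\eta s_0Z^2\ge s_0k\cdot\eta\delta Z=s_0kH .
$$

Removing the last token of a selected item $i$ lowers $z_i$ by some $\Delta\in(0,\delta]$ and cannot increase $J$. Hence

$$
r_i\ge2\eta(\mathbf{Sz})_i-\eta\Delta\ge2\eta(\mathbf{Sz})_i-\eta\delta .
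$$

Multiplying by $z_i$ and summing gives $R\ge2P-H$. Therefore

$$
\mathrm{OPT}=R-P\ge P-H\ge(s_0k-1)H .
$$

Let $k_0=\lceil(1+1/\varepsilon)/s_0\rceil$. If $k\ge k_0$, then $H\le\varepsilon\,\mathrm{OPT}$, and (2) with $t=1$ gives $\mathrm{ALG}\ge(1-\varepsilon)\mathrm{OPT}$. Otherwise, the optimum is among the $N^{O(k_0)}$ allocations that use fewer than $k_0$ items. We enumerate these, run Algorithm 1, and return the best feasible result. ∎

### A.3 NP-Hardness of Improving the Guarantee

We reduce from the following form of Label Cover.

**Fact ([2, Proposition 3.2]).** *Fix an integer $h\ge2$ and $\zeta>0$. An instance consists of a regular $h$-uniform hypergraph $(U,E)$, label sets $\Sigma,\Gamma$, and a map $\pi_{e,j}:\Sigma\to\Gamma$ for each edge $e$ and vertex $j\in e$. A labeling $U\to\Sigma$ gives $h$ projected labels on each edge. It is NP-hard to distinguish these cases:*

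- *Yes: for some labeling, all $h$ projected labels agree on every edge.*
- *No: for every labeling, at most a $\zeta$ fraction of the edges have two equal projected labels.*

The next lemma turns agreement into cancellation among embeddings.

**Lemma 2 (Hidden cancellation).** *Fix rational $w>0$ and $0<\gamma<\min\{1,w\}$. Given an integer $K$ and a rational positive semidefinite matrix $\mathbf S$ with unit diagonal, it is NP-hard to distinguish these cases:*

- *Yes: some $\mathbf x\in\{0,1\}^n$ has $\sum_i x_i=K$ and $\mathbf x^\top\mathbf S\mathbf x=wK$.*
- *No: every $\mathbf x$ with entries in $\{0\}\cup[1,\infty)$ satisfies, with $\mu=\sum_i x_i/K$,*

$$
\mathbf x^\top\mathbf S\mathbf x/K\ \ge\ (1-\gamma)\mu+(w-\gamma)\mu^2-\gamma. \tag{6}
$$

*The entries of $\mathbf S$ can be taken to be at least $-\gamma$, and nonnegative if $w\ge1$.*

*Proof.*

*Construction.* Choose an integer $t\ge4/\gamma$. Choose an integer $h\ge2t^5$ with $|w-1|/(h-1)\le\gamma/2$, and let $\zeta=1/h$. Set $\alpha=(h-w)/(h-1)$, so that $\alpha\ge1-\gamma/2$.

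Given a Label Cover instance, let $K=|U|$ and create one item for each pair $(j,a)\in U\times\Sigma$. For a vector $\mathbf x$, define $\mu_j\in\mathbb R$ and $y_{e,j}\in\mathbb R^\Gamma$ by

$$
\mu_j=\sum_a x_{j,a},\qquad y_{e,j}(c)=\sum_{a:\ \pi_{e,j}(a)=c}x_{j,a}.
$$

Let $\mu_e$, $\bar y_e$ and $A_e$ be the averages of $\mu_j$, $y_{e,j}$ and $\|y_{e,j}\|^2$ over $j\in e$. Put $V_e=A_e-\|\bar y_e\|^2\ge0$. With $e$ uniform in $E$, define the symmetric matrix $\mathbf S$ by

$$
\mathbf x^\top\mathbf S\mathbf x=K\,\mathbb E_e\big[\alpha V_e+w\mu_e^2\big]. \tag{7}
$$

This takes polynomial time.

*Validity.* The form (7) is nonnegative, so $\mathbf S$ is positive semidefinite. Each vertex lies in an $h/K$ fraction of the edges. Every diagonal entry therefore equals

$$
h\Big[\alpha\Big(\frac1h-\frac1{h^2}\Big)+\frac w{h^2}\Big]=1 .
$$

Thus $\mathbf S$ is a matrix of cosine similarities.

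Entries between two labels of the same vertex are nonnegative. For distinct vertices, each common edge contributes either $w/h^2$ or $(w-\alpha)/h^2$ inside the expectation. Their entry is thus at least

$$
\min\Big\{0,\frac{w-\alpha}h\Big\}=\min\Big\{0,\frac{w-1}{h-1}\Big\},
$$

which gives both claims about signs.

*Completeness.* Let $\mathbf x$ indicate a labeling that agrees on every edge. Then $V_e=0$ and $\mu_e=1$, so (7) equals $wK$.

*Soundness.* Take a No instance and an $\mathbf x$ with entries in $\{0\}\cup[1,\infty)$. The entries of each $y_{e,j}$ lie in the same set, so $A_e\ge\mu_e$. Call a vertex *heavy* if $\mu_j>t^2$, and *light* otherwise. Split $\bar y_e=\bar y_e^{\rm hi}+\bar y_e^{\rm lo}$ into the contributions of heavy and light vertices.

If $\mu_e\le t$, the edge has at most $h/t$ heavy vertices. Cauchy–Schwarz gives $\|\bar y_e^{\rm hi}\|^2\le A_e/t$, and hence

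$$
V_e\ge A_e-2\|\bar y_e^{\rm hi}\|^2-2\|\bar y_e^{\rm lo}\|^2\ge(1-2/t)\mu_e-2\|\bar y_e^{\rm lo}\|^2 .
$$

If $\mu_e>t$, then $V_e\ge0\ge\mu_e-\mu_e^2/t$. In both cases,

$$
V_e\ge(1-2/t)\mu_e-\mu_e^2/t-2\|\bar y_e^{\rm lo}\|^2. \tag{8}
$$

Now label the vertices independently, so that each light vertex $j$ takes label $a$ with probability at least $x_{j,a}/t^2$. This is possible because $\mu_j\le t^2$. For distinct light $j,j'\in e$,

$$
\langle y_{e,j},y_{e,j'}\rangle\le t^4\Pr[\text{two projected labels on }e\text{ are equal}].
$$

Also $\|y_{e,j}\|^2\le t^4$ for light $j$. Expanding the square and using the No condition gives

$$
\mathbb E_e\|\bar y_e^{\rm lo}\|^2\le t^4(1/h+\zeta)\le1/t .
$$

By regularity, $\mathbb E_e\mu_e=\mu$. Average (8), and use $t\ge4/\gamma$ and $\alpha V_e\ge(1-\gamma/2)V_e$, to get

$$
\mathbb E_e[\alpha V_e]\ge(1-\gamma)\mu-\gamma\,\mathbb E_e\mu_e^2-\gamma .
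$$

Substituting into (7) and using $\mathbb E_e\mu_e^2\ge\mu^2$ proves (6). ∎

**Proof of Proposition 3.** Apply Lemma 2 with $w=u/\kappa$ and $\gamma\le\varepsilon/3$, and set $B=K$. For any allocation, $\mathbf x=\mathbf z/\delta$ has entries in $\{0\}\cup[1,\infty)$, and

$$
J(\mathbf z)/\delta=\sum_i x_i-\kappa\,\mathbf x^\top\mathbf S\mathbf x .
$$

In the Yes case, give one token to each frame in the support of the promised vector. Then $R=\delta B$, $H=\kappa R$ and $P=\kappa wR=uR$.

In the No case, concavity gives $x_i\le b_i$, so $\mu\le1$. By (6),

$$
\frac{J(\mathbf z)}{\delta B}\le(1-\kappa)\mu-u\mu^2+3\gamma\le\psi(\kappa,u)+\varepsilon .
$$

Finally, $w\ge1$ exactly when $u\ge\kappa$. ∎

**Many tokens per frame.** Fix a positive integer $g\le b^{\max}$ and let $a=v(g)/\delta$. Use instead $w=1/(2\kappa a)$ and $B=gK$. In the Yes case, giving $g$ tokens to each of the $K$ frames yields $J=\delta Ka/2$. In the No case, $\mu\le g$, and (6) gives

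$$
\frac{J}{\delta K}\le(1-\kappa)\mu-\frac{\mu^2}{2a}+3\gamma g^2\le\frac{(1-\kappa)^2a}{2}+3\gamma g^2 .
$$

As $\gamma\to0$, the ratio again tends to $(1-\kappa)^2$.

### A.4 Optimality of the Running Time

We use Gap-ETH [8, 13] in its bounded-occurrence form, which follows from the version with linearly many clauses by degree reduction [15]. It asserts that there are constants $c,\theta>0$ and $D\ge1$ with the following property. For 3-CNF formulas with $M$ clauses and at most $D$ occurrences of each variable, no $O(2^{cM})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\theta M$ clauses.

**Proof of Proposition 5.**

*Construction.* Fix a large constant $K$ and split the clauses into $K$ groups of size at most $2M/K$. Create one frame for each group and each assignment to its variables that satisfies its clauses. There are at most $K2^{6M/K}$ frames. If some group has none, the formula is unsatisfiable and we stop.

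A *link* consists of a variable and two groups $j<j'$ that contain it. Each group belongs to at most $\Lambda=6DM/K$ links. Give each frame $i$ a vector $f_i$ indexed by links. On a link of its group, the entry is the $\pm1$ value that the frame assigns to the variable, divided by $\sqrt\Lambda$, and negated if its group is the later of the two. All other entries are zero.

For frames $i$ in group $j$, the number $\omega_j=2-\|f_i\|^2$ depends only on $j$ and lies in $[1,2]$. Define

$$
G_{ii'}=\langle f_i,f_{i'}\rangle+\sum_j\omega_j\mathbb 1[i,i'\text{ are both in group }j],\qquad
\mathbf S=\alpha_0\mathbf 1\mathbf 1^\top+\alpha_1\mathbf G,
$$

where $\alpha_0=(1+s_0)/2$ and $\alpha_1=(1-s_0)/4$. Set $\eta=1$, $b^{\max}=1$ and $B=K$. Frames in group $j$ have relevance $2\delta(\alpha_0K+\alpha_1\omega_j)$.

*Validity.* The matrix $\mathbf G$ is rational and positive semidefinite with diagonal 2, so $|G_{ii'}|\le2$. Hence $\mathbf S$ is positive semidefinite with unit diagonal, and its entries are at least $\alpha_0-2\alpha_1=s_0$.

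*Objective.* Let $\mathbf x$ indicate the selected frames, of which $\mu_j$ lie in group $j$. Completing squares gives

$$
\frac J{\delta^2}=C-\alpha_0\Big(\sum_j\mu_j-K\Big)^2-\alpha_1\Big(\Big\|\sum_i x_if_i\Big\|^2+\sum_j\omega_j(\mu_j-1)^2\Big), \tag{9}
$$

where $C=\alpha_0K^2+\alpha_1\sum_j\omega_j\le K^2$.

*Correctness.* A satisfying assignment selects one frame per group and cancels every link, so it attains $J/\delta^2=C$.

Suppose instead that every assignment violates at least $\theta M$ clauses, and fix any $\mathbf x$. Call a group *good* if $\mu_j=1$, and let $F$ groups fail to be good. Let $T$ count the links between good groups whose selected frames disagree on the link's variable.

Give each variable its value in some good group that contains it, or an arbitrary value if there is none. Every violated clause lies in a group that is not good, or contains the variable of a disagreeing link. Therefore $\theta M\le2FM/K+DT$, which implies

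$$
F+\frac{4T}\Lambda\ge\frac{\theta K}{2D^2}.
$$

The last parenthesis in (9) is at least $F+4T/\Lambda$. Since $C\le K^2$,

$$
\frac J{\delta^2}\le(1-2\varepsilon)C,\qquad\text{where }\varepsilon=\frac{(1-s_0)\theta}{16D^2K}.
$$

A $(1-\varepsilon)$-approximation thus distinguishes the two cases. For fixed $K$ and large $M$, the instance has size $N=2^{O(M/K)}$ and is built within a bound of the same form. Time $f(\varepsilon)N^{o(1/\varepsilon)}$ is then $O(2^{cM})$ once $K$ is large enough, contradicting Gap-ETH. ∎

### A.5 Limits of Iterative Water-Filling

**Proof of Proposition 6.** Here $\delta=1/(1+\tau)$. Write $\sigma=\tau/(1+\tau)$.

*Part (a).* Take $B+1$ frames with $r_i=1$, $\mathbf S=\mathbf I$, $\eta=\kappa/\delta$ and equal token limits. Every update of iterative water-filling treats these frames identically, and its continuous allocation respects the budget. Each frame therefore gets at most $B/(B+1)$ tokens, which rounds down to zero. Giving one token each to $B$ frames has value $(1-\kappa)\delta B>0$.

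*Part (b), lower bound.* Let $\hat v$ interpolate $v$ linearly between integers. For an integer $m\ge0$ and $m<b\le m+1$, direct computation gives

$$
\frac{v(b)-\hat v(b)}{v(b)}=\frac{\tau}{m+\tau}\cdot\frac{b-m}{b}\cdot\frac{m+1-b}{m+1+\tau}\le\frac1{1+\tau}.
$$

Thus $\hat v\ge\sigma v$. If $\mathbf z$ attains $J^\star$, it follows that $t\mathbf z\in\widehat{\mathcal Z}$ for $0\le t\le\sigma$. Take $t=\min\{1-\kappa,\sigma\}$. By (5),

$$
\mathrm{OPT}\ge t(1-\kappa)R(\mathbf z)-t^2P(\mathbf z)\ge t(1-\kappa)J^\star .
$$

*Part (b), upper bound.* Take $r_i=1$, $\eta=\kappa/\delta$ and $\mathbf S=(1-\gamma)\mathbf I+\gamma\mathbf 1\mathbf 1^\top$ with $\gamma\in[0,1)$. Write $X=\sum_i z_i/\delta$. Whole-token allocations satisfy $z_i^2\ge\delta z_i$ and $X\le B$, so

$$
J/\delta\le(1-\kappa+\kappa\gamma)X-\kappa\gamma X^2 .
$$

As $n\to\infty$, spreading fractional tokens evenly achieves $J/\delta\to X-\kappa\gamma X^2$ for any $X\in[0,B/\sigma]$.

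With $\gamma=0$, the limiting ratio is at most $(1-\kappa)\sigma$. With $\gamma>0$ and $B\ge1/(2\kappa\gamma)$, it is at most $(1-\kappa+\kappa\gamma)^2$, which tends to $(1-\kappa)^2$ as $\gamma\to0$. The smaller of these two values matches the lower bound. ∎
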